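# A strongly convergent proximal point method with unknown relative errors for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid proximal methods accept a constant relative error in their subproblems, but they need the error vector in order to correct the step. We remove this need, for every tolerance $\sigma<1$, for solvable pseudomonotone and undermonotone equilibrium problems in uniformly convex and uniformly smooth Banach spaces. Our method uses approximate metric proximal points, with regularization parameters of its own choice, projections onto the feasible set, and values of the bifunction on polytopes spanned by earlier iterates. It converges strongly to a solution without weak continuity assumptions. The number of iterations needed for accuracy $\varepsilon$ is polynomial in $1/\varepsilon$ in Hilbert spaces and quasi-polynomial in general. If pseudomonotonicity is replaced by the Minty condition, no deterministic method has a uniform bound in an infinite dimensional Hilbert space, for any $\sigma>0$.

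**Keywords:** Equilibrium problem, Iteration complexity, Proximal point method, Pseudomonotonicity, Relative error, Strong convergence.

## 1 Introduction

Let $B$ be a uniformly convex and uniformly smooth real Banach space, with normalized duality mapping $J:B\to B^*$, and let $K\subset B$ be nonempty, closed and convex. We consider bifunctions $f:K\times K\to\mathbb R$ with the following properties.

P1: $f$ vanishes on the diagonal of $K\times K$.

P2: $f$ is convex and lower semicontinuous in its second argument.

P3: $f$ is upper semicontinuous, for the norm topology, in its first argument.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x^*\in K$ with $f(x^*,z)\ge0$ for every $z\in K$, and $S(f,K)$ is the set of solutions. We call $y\in K$ an *$\varepsilon$-solution* if $f(y,z)\ge-\varepsilon\|z-y\|$ for every $z\in K$. Variational inequalities correspond to $f(y,z)=\langle F(y),z-y\rangle$. In that case, if $K=B$, the $\varepsilon$-solutions are the points where $\|F\|_*\le\varepsilon$.

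The proximal point method replaces $\mathrm{EP}(f,K)$ by a sequence of regularized subproblems, which can seldom be solved exactly. Rockafellar [17] allowed summable errors. Solodov and Svaiter [18], [19] showed that a constant relative error is admissible if each step is followed by a projection or an extragradient correction. Their methods were carried to Banach spaces in [6]. Building on [9], Iusem and Nasri [8] adapted them to equilibrium problems which need not be monotone. In the nonmonotone case they proved weak convergence when $f(\cdot,z)$ is weakly upper semicontinuous and the derivative of the regularizing function has a certain weak continuity property. Strongly convergent hybrid methods appear in [20], [5] and [13].

We use the following form of the error criterion. Given a center $x\in B$, a parameter $\lambda>0$ and a tolerance $\sigma\in[0,1)$, a point $y\in K$ is acceptable if there exists $e\in B^*$ such that

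$$f(y,z)+\lambda\langle J(y-x),z-y\rangle-\langle e,z-y\rangle\ge0\quad\forall z\in K,\qquad \|e\|_*\le\sigma\lambda\|y-x\|.\tag{1}$$

In a Hilbert space with the quadratic regularization, both criteria of [8] imply (1), with tolerance $\sqrt\sigma$.

All the hybrid methods just mentioned need the vector $e$ itself, because it determines the hyperplane separating $x$ from the solutions. The correction cannot simply be omitted [4]. Thus the inner solver must solve a perturbed problem exactly and must also identify the perturbation.

Often it cannot do the latter. Suppose that $K=B$, that $F$ is $L$-Lipschitz, and that one can only compute $\tilde F(x)$ with $\|\tilde F(x)-F(x)\|_*\le\sigma_0\|\tilde F(x)\|_*$. Then $y=x-\lambda^{-1}J^{-1}\tilde F(x)$ satisfies (1) with $\sigma=\sigma_0+L/\lambda$, but $e=F(y)-\tilde F(x)$ is unknown.

Recent work on unknown, nonvanishing errors includes [12], where Tikhonov regularization gives approximate solutions of monotone inclusions under bounded errors, and [21]. In [21] the extragradient method is shown to converge for $L$-Lipschitz, $\mu$-quasi-strongly monotone equations when the relative error is below a threshold of order $\sqrt{\mu/L}$. We know of no earlier method for pseudomonotone problems with unknown errors and a tolerance independent of the problem.

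We give such a method here. Assume that the problem has solutions, and that $f$ is undermonotone and satisfies any of the three pseudomonotonicity conditions used in [8] (see Section 2). Assume also that an inner solver returns points satisfying (1) for some $\sigma<1$. We prove the following.

- The iterates converge strongly to a solution. Neither of the weak continuity assumptions of [8] is needed.
- An $\varepsilon$-solution is reached after $O(\varepsilon^{-C})$ iterations in a Hilbert space, with $C$ depending only on $\sigma$. In general, $\exp(O(\log^\nu(1/\varepsilon)))$ iterations suffice, with $\nu$ depending only on $B$.

The convergence analysis in Section 5 of [8] uses pseudomonotonicity only through the *Minty condition*

$$f(y,x^*)\le0\qquad\forall y\in K,\ \forall x^*\in S(f,K).\tag{2}$$

We also prove that, once $e$ is unknown, (2) no longer suffices: in an infinite dimensional Hilbert space it gives no complexity bound for any deterministic method. So pseudomonotone problems are strictly easier, in this setting, than problems satisfying (2).

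Our method uses the fact that every finite set of iterates has a Minty point in its own convex hull. It computes such points for dyadic groups of iterations, and each one supplies a search direction for the next group. The unknown normals, averaged over these groups, form a martingale. Its variation bounds the total loss caused by using old directions.

The method asks for more than the algorithms of [8] in some respects. It chooses $\lambda$, which is not bounded above. It projects onto $K$ and solves finite dimensional convex feasibility problems. Outside Hilbert spaces, it regularizes with $J(y-x)$ rather than with a Bregman distance. Finally, our exponents are very large, and we make no claim of practical efficiency.

Section 2 collects the assumptions and an estimate for dyadic martingales. Section 3 extracts from (1) the information that we use. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 contains the negative result.

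## 2 Preliminary results

We keep the labels of [8] for the monotonicity conditions.

P4: There is $\theta\ge0$ such that $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ for all $x,y\in K$.

P4\*: If $x,y\in K$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

P4′: If $z=\sum_it_iy^i$ is a convex combination, with positive weights, of at least two distinct points $y^i\in K$, then $\min_if(y^i,z)<0$.

P4″: If $z=\sum_it_iy^i$ is a convex combination of points of $K$, then $\sum_it_if(y^i,z)\le0$.

In Hilbert spaces, P4 is the undermonotonicity of [8] for the quadratic regularization. We call $f$ *pseudomonotone* if it satisfies at least one of P4\*, P4′ and P4″. Properties P1–P3 are assumed throughout.

**Proposition 2.1.** *Let $f$ be pseudomonotone. Then*

*i) condition (2) holds;*

*ii) for any $y^1,\dots,y^m\in K$ there exists $z$ in their convex hull such that $f(y^i,z)\le0$ for all $i$.*

*Proof.* Item (i) is Proposition 5.2 of [8]. Item (ii) is also known (cf. [2]), and we recall the argument. For $t$ in the unit simplex put $z(t)=\sum_it_iy^i$. The sets $C_i=\{t:f(y^i,z(t))\le0\}$ are closed by P2.

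Every $t$ belongs to some $C_i$ with $t_i>0$. Under P4′ or P4″ this follows from the definition and P1. Under P4\*, we have $\sum_it_if(z(t),y^i)\ge0$ by P1–P2, so $f(z(t),y^i)\ge0$ for some $i$ with $t_i>0$, and then $t\in C_i$. By the Knaster–Kuratowski–Mazurkiewicz lemma [10], closed sets with this covering property have a common point. □

Let $\mathcal D_k$ be the family of the $2^k$ intervals $[i2^{-k},(i+1)2^{-k})$ contained in $[0,1)$. An interval $I\in\mathcal D_k$ has *depth* $k$ and length $|I|$. We denote its left and right halves by $I'$ and $I''$, its parent by $\hat I$, and its left neighbor $I-2^{-k}$ by $I^-$. For vectors indexed by intervals we write $\Delta u_I=u_I-u_{\hat I}$.

A family $\{n_I\}$, indexed by the intervals of depth at most $m$, is a *dyadic martingale* if $n_I=\frac12(n_{I'}+n_{I''})$ whenever $I$ has depth less than $m$.

**Proposition 2.2.** *There exist $q\in[2,\infty)$ and $C_B\ge1$, depending only on $B$, such that every dyadic martingale in the unit ball of $B^*$ satisfies*

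$$\sum_{j=1}^md_j^q\le C_B^q,\qquad\text{where } d_j=\Big(2^{-j}\sum_{I\in\mathcal D_j}\|\Delta n_I\|_*^q\Big)^{1/q}.\tag{3}$$

*In a Hilbert space one can take $q=2$ and $C_B=1$.*

*Proof.* Since $B^*$ is uniformly convex, this is Pisier's martingale inequality [16]. In a Hilbert space it follows from the orthogonality of martingale differences. □

The next lemma bounds the cost of replacing the vector attached to an interval by the one attached to its left neighbor.

**Lemma 2.3.** *Let $\{n_I\}$ be a dyadic martingale in the unit ball of $B^*$. Let vectors $u_I$ in the unit ball of $B$ be given for all intervals of depth at most $m$ and for their left neighbors. Define*

$$X_k=2^{-k}\sum_{I\in\mathcal D_k}\langle n_I,u_I-u_{I^-}\rangle,\qquad S^2=\sum_{k=1}^m2^{-k}\sum_{I\in\mathcal D_k}\|\Delta u_I\|^2.$$

*Then*

*i) $|X_k|\le2^{1-k}+2\sum_{j=1}^k2^{j-k}d_j$ for $1\le k\le m$;*

*ii) if $B$ is a Hilbert space, $\sum_{k=1}^m|X_k|\le6+24S$.*

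*Proof.* For $P$ of depth at most $k$, let $P[k]$ be its last subinterval of length $2^{-k}$. The sum of $u_I-u_{I^-}$ over the intervals $I\in\mathcal D_k$ contained in $P$ telescopes to

$$U(P,k)=u_{P[k]}-u_{P^-[k]},$$

which has norm at most 2. Writing $n_I$ as $n_{[0,1)}$ plus the increments along its ancestors, we get

$$2^kX_k=\langle n_{[0,1)},U([0,1),k)\rangle+\sum_{j=1}^k\sum_{P\in\mathcal D_j}\langle\Delta n_P,U(P,k)\rangle.\tag{4}$$

Item (i) follows from (4) and Hölder's inequality.

For (ii), put $h_i^2=2^{-i}\sum_{I\in\mathcal D_i}\|\Delta u_I\|^2$. Since $\|\Delta n_P\|\le1$, the first interval of $\mathcal D_j$ contributes at most 2 to (4) in absolute value. For any other $P\in\mathcal D_j$,

$$U(P,k)=\sum_{i=1}^k\big(\Delta u_{A_i(P)}-\Delta u_{A_i(P^-)}\big),$$

where $A_i(P)$ is the interval of depth $i$ containing $P[k]$.

The $i$-th term vanishes unless $A_i(P)\ne A_i(P^-)$. As $P$ runs over the intervals with this property, the $A_i(P)$ are pairwise different, and so are the $A_i(P^-)$. Hence the $\ell_2$ norm of the $i$-th term, as a function of $P$, is at most $2\cdot2^{i/2}h_i$. The Cauchy–Schwarz inequality in (4) now gives

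$$|X_k|\le(2+2k)2^{-k}+2\sum_{i,j=1}^k2^{(i+j)/2-k}d_jh_i.$$

Summing over $k$, we obtain

$$\sum_k|X_k|\le6+4\sum_{i,j}2^{-|i-j|/2}d_jh_i.$$

The result follows from Young's convolution inequality, since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, $\sum_jd_j^2\le1$ and $\sum_ih_i^2=S^2$. □

## 3 Regularized subproblems with unknown errors

For $y\in K$ let

$$T(y)=\{v\in B^*:\ f(y,z)\ge\langle v,z-y\rangle\ \ \forall z\in K\}.$$

If $y$ satisfies (1) and $\ell=\|x-y\|$, then $v=\lambda J(x-y)+e$ belongs to $T(y)$, and

$$\langle v,x-y\rangle\ge(1-\sigma)\lambda\ell^2,\qquad\|v\|_*\le2\lambda\ell.\tag{5}$$

Fix constants $\gamma>0$ and $c\in(0,1)$.

**Definition 3.1.** *Let $x\in B$ and $\delta>0$, and let $y\in K$ satisfy $\|y-x\|\le\delta$.*

*i) $y$ is a short $\delta$-step at $x$ if some $v\in T(y)$ has $\|v\|_*\le\gamma\delta$.*

*ii) $y$ is a long $\delta$-step at $x$ if some nonzero $v\in T(y)$ satisfies $\langle v,x-y\rangle\ge c\delta\|v\|_*$.*

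A short $\delta$-step is a $\gamma\delta$-solution. To *compute a $\delta$-step* means to produce $y$ with a correct label, short or long. The vector $v$ is not required.

Steps exist whenever $f$ is pseudomonotone and $\operatorname{dist}(x,K)\le c\delta$. Indeed, the equilibrium problem on the intersection of $K$ with the closed ball of center $x$ and radius $\delta$ has a solution $y$, because this set is bounded ([7]; see Theorem 2.9 in [8]). As $K$ meets the interior of the ball, the subdifferential sum rule gives $v\in T(y)$ with $\langle v,x-y\rangle\ge\delta\|v\|_*$. So $y$ is short if $v=0$ and long otherwise.

We show next that an inner solver for (1) computes steps. In Hilbert spaces, (1) is solvable for all $\lambda>\theta$ by Proposition 3.1 of [8]. In other spaces the availability of the solver is an assumption; Section 1 gives an example. Adjusting $\lambda$ to control the step length is a known device, see [14] and [3].

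**Proposition 3.2.** *Assume P4, and take*

$$\gamma\ge\frac{8\theta}{1-\sigma},\qquad c=\frac{(1-\sigma)^2}{24}.\tag{6}$$

*Let $\operatorname{dist}(x,K)\le c\delta$ and $\rho=(1-\sigma)\delta/12$. Find points $y$ satisfying (1) for $\lambda=\gamma,2\gamma,4\gamma,\dots$, stopping as soon as $\|y-x\|\le\delta$. Label the last point short if $\|y-x\|\le\rho$, and long otherwise. Then*

*i) the process stops and the label is correct;*

*ii) if the metric projection $w$ of $x$ onto $K$ satisfies $f(w,z)\ge-M\|z-w\|$ for all $z\in K$, at most $2+\log_2^+\frac{6M}{(1-\sigma)\gamma\delta}$ subproblems are solved.*

*Proof.* Suppose that the point $y$ obtained for some $\lambda\ge\gamma$ has $\ell=\|y-x\|>\delta$. Since $\|x-w\|\le\rho<(1-\sigma)\ell/12$, (5) gives

$$f(y,w)\ge\langle v,x-y\rangle-\langle v,x-w\rangle\ge\tfrac56(1-\sigma)\lambda\ell^2.$$

By P4 and (6), $f(y,w)+f(w,y)\le4\theta\ell^2\le\frac12(1-\sigma)\lambda\ell^2$. Therefore

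$$\tfrac13(1-\sigma)\lambda\ell^2\le-f(w,y).\tag{7}$$

By P2, $f(w,\cdot)$ has a continuous affine minorant. As $\ell>\delta$, (7) bounds $\lambda$, so the process stops. Under the hypothesis of (ii), the right side of (7) is at most $2M\ell$. Thus $\lambda\le6M/((1-\sigma)\delta)$, which proves (ii).

Suppose now that more than one subproblem is solved. Let $y$ and $y'$ be the last two points, with parameters $\lambda$ and $2\lambda$, at distances $\ell>\delta\ge\ell'$ from $x$. By (5),

$$f(y,y')\ge(1-\sigma)\lambda\ell^2-2\lambda\ell\ell',\qquad f(y',y)\ge-4\lambda\ell\ell'.$$

The sum of the left sides is at most $4\theta\ell^2\le\frac12(1-\sigma)\lambda\ell^2$. Hence $\ell'\ge(1-\sigma)\ell/12>\rho$.

Consequently a point labelled short comes from $\lambda=\gamma$, and then $\|v\|_*\le2\gamma\rho\le\gamma\delta$. For a point labelled long, (5) gives $v\ne0$ and

$$\langle v,x-y\rangle\ge\tfrac12(1-\sigma)\rho\|v\|_*=c\delta\|v\|_*.\qquad\square$$

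Centers far from $K$ need no subproblem. If $\operatorname{dist}(x,K)>c\delta$ and $w$ is the metric projection of $x$ onto $K$, the *feasibility step* at $x$ is

$$y=x-c\delta\,\frac{x-w}{\|x-w\|}.$$

The unit functional $n=J(x-w)/\|x-w\|$ satisfies $\langle n,z-w\rangle\le0$ for $z\in K$, and $\langle n,y-w\rangle=\|y-w\|$. It follows that

$$\langle n,x-y\rangle=c\delta,\qquad\langle n,z-y\rangle\le\operatorname{dist}(z,K)-\operatorname{dist}(y,K)\quad\forall z\in B.\tag{8}$$

## 4 An inexact proximal point method without error vectors

Let $f$ be pseudomonotone. The algorithm requires a point $x^0\in K$ and a number $R>0$. We set

$$\beta=c/16,\qquad\delta_0=3R/c,\qquad\delta_k=(1-a_k)\delta_{k-1}\quad(k\ge1).$$

If $B$ is a Hilbert space we take

$$a_k=a=2^{-15}c^3.\tag{9}$$

Otherwise we fix $\nu>q$, with $q$ as in Proposition 2.2, put $q'=q/(q-1)$, and take

$$a_k=ak^{1/\nu-1},\quad\text{with } a>0 \text{ so small that }\quad A:=\Big(\sum_{k\ge1}a_k^{q'}\Big)^{1/q'}\le\frac c{18C_B}.\tag{10}$$

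The series converges because $\nu>q$. In both cases $\{a_k\}$ is nonincreasing, $a_k<1/2$ and $\delta_k\to0$.

The algorithm attaches a center $x_I$, a point $y_I$ and a direction $u_I$ to certain dyadic intervals. We put $u_I=0$ for intervals to the left of $0$.

**Algorithm: Dyadic Inexact Proximal Point Method**

Visit $[0,1)$, where a visit to $I\in\mathcal D_k$ consists of the following steps.

1. If $k=0$, put $x_I=x^0$. Otherwise put
$$x_I=x_{\hat I}-a_k\delta_{k-1}u_{I^-}.\tag{11}$$

2. If $\operatorname{dist}(x_I,K)>c\delta_k$, let $y_I$ be the feasibility step at $x_I$, with $\delta=\delta_k$. Otherwise compute a $\delta_k$-step $y_I$ at $x_I$.

3. If $y_I$ is a feasibility step or is labelled long, call $I$ *terminal*. Put $u_H=(x_I-y_I)/\delta_k$ for all dyadic intervals $H\subseteq I$, and end the visit.

4. If $y_I$ is labelled short, visit $I'$ and then visit $I''$.

5. Consider the points $y_L$ of the terminal intervals $L\subset I$.
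   - If some of them are long steps, let $\bar z_I$ be a point in the convex hull of these long steps such that $f(y_L,\bar z_I)\le0$ for each of them.
   - If none is, let $\bar z_I$ be a point $y_L$ nearest to $K$.

   Find a convex combination $z_I$ of the points $y_L$ with $\|z_I-\bar z_I\|\le\beta2^{-k}\delta_k$.

6. Put
$$w_I=\frac{x_I-z_I}{\delta_k}+\beta(u_{I'}+u_{I''}),\qquad u_I=\frac{w_I}{\|w_I\|},\tag{12}$$
with $u_I=0$ if $w_I=0$, and end the visit.

An interval is *completed* when its visit ends. An *iteration* is one execution of Steps 1–2. We denote by $x^j$ and $y^j$ the points $x_I$ and $y_I$ of the $j$-th iteration, counting from $j=0$.

The algorithm is well defined. When a visit to $I$ begins, $I^-$ is completed, or lies in a terminal interval, or lies to the left of $0$. In each case $u_{I^-}$ is known. The point $\bar z_I$ exists by Proposition 2.1(ii).

Step 5 is a convex feasibility problem with at most as many variables as there have been iterations. It is the only place where the outer method evaluates $f$. Auxiliary problems on the convex hull of the iterates are familiar from simplicial decomposition [11].

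All the directions have norm at most 1, and $a_k\delta_{k-1}=\delta_{k-1}-\delta_k$. Hence, if $H\subseteq I$ are visited intervals of depths $l\ge k$, then

$$\|x_H-x_I\|\le\delta_k-\delta_l,\qquad\|y_H-x_I\|\le\delta_k.\tag{13}$$

In particular $\|x_I-z_I\|\le\delta_k$, and so $\|w_I\|\le1+2\beta$.

## 5 Convergence Analysis

We show first that completing an interval proves that its center is far from every solution. If $R\ge\operatorname{dist}(x^0,S(f,K))$, the visit to $[0,1)$ therefore never ends, and this forces the iterates to converge.

### 5.1 Analysis of the completed intervals

To each terminal interval $L$ we attach a unit functional $n_L$, which is used only in the analysis. For a long step it is $v/\|v\|_*$, with $v$ as in Definition 3.1(ii). For a feasibility step it is the functional in (8).

**Lemma 5.1.** *Let $L$ be terminal, of depth $l$. Then $\langle n_L,x_L-y_L\rangle\ge c\delta_l$. Moreover, $\langle n_L,z-y_L\rangle\le0$ if $z\in S(f,K)$, or if $z=\bar z_I$ for a completed interval $I\supsetneq L$.*

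*Proof.* The first inequality follows from Definition 3.1(ii) or (8). If $y_L$ is a long step, then $f(y_L,z)\le0$ by Proposition 2.1(i) or by Step 5, and we use $v\in T(y_L)$. If $y_L$ is a feasibility step, then $\operatorname{dist}(z,K)\le\operatorname{dist}(y_L,K)$ in all cases, and we use (8). □

A completed interval $I\in\mathcal D_k$ is a finite disjoint union of terminal intervals $L$. Define

$$n_I=\sum_{L\subseteq I}\frac{|L|}{|I|}\,n_L,\qquad\varphi_I=\frac1{\delta_k}\sum_{L\subseteq I}\frac{|L|}{|I|}\langle n_L,x_I-y_L\rangle,\qquad r_I=\langle n_I,u_I\rangle.$$

If $I$ is terminal, then $\varphi_I=r_I\ge c$. If it is not, Lemma 5.1 and Step 5 give

$$\Big\langle n_I,\frac{x_I-z_I}{\delta_k}\Big\rangle\ge\varphi_I-\beta2^{-k},\tag{14}$$

and (11) gives

$$\varphi_I=\frac12\sum_{H\in\{I',I''\}}\Big[\varphi_H-a_{k+1}\big(\varphi_H-\langle n_H,u_{H^-}\rangle\big)\Big].\tag{15}$$

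The next estimate is the central one. It does not depend on how deeply the interval has been subdivided.

**Proposition 5.2.** *Every completed interval $Q$ satisfies $\varphi_Q\ge c/2$.*

*Proof.* We use induction on the order of completion. We may assume that $Q$ is not terminal and that the bound holds on the family $\mathcal V$ of visited intervals $I\subsetneq Q$. Write $\omega_I=|I|/|Q|$, and $a_I=a_k$ for $I$ of depth $k$. Iterating (15) down to the terminal intervals, we get

$$\varphi_Q\ge c-E_1-E_2,\tag{16}$$

where

$$E_1=\sum_{I\in\mathcal V}\omega_Ia_I(\varphi_I-r_I),\qquad E_2=\sum_{I\in\mathcal V}\omega_Ia_I\langle n_I,u_I-u_{I^-}\rangle.$$

We must show that $E_1+E_2\le c/2$.

We begin with $E_2$. Put $n_I=n_L$ for the subintervals $I$ of each terminal $L\subset Q$, down to the largest depth occurring in $\mathcal V$. After rescaling $Q$ to $[0,1)$, the families $\{n_I\}$ and $\{u_I\}$ satisfy the hypotheses of Lemma 2.3. We use its notation $X_j$, $d_j$, $S$.

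The added intervals have $\Delta n_I=0$ and $\Delta u_I=0$. They also have $u_I=u_{I^-}$, unless $I$ shares its left endpoint with $L$. Including them in $E_2$ therefore changes this sum by at most $\sum_L\sum_{i\ge1}2a_12^{-i}\omega_L=2a_1$. Since $\{a_k\}$ is nonincreasing,

$$E_2\le2a_1+\sum_ja_j|X_j|.\tag{17}$$

We turn to $E_1$, to which terminal intervals contribute nothing. Let $\mathcal N$ be the family of nonterminal intervals in $\mathcal V$, and take $I\in\mathcal N$ of depth $k$. By (12), (14) and the inductive hypothesis,

$$\langle n_I,w_I\rangle\ge c/2-3\beta=5\beta.$$

As $\|w_I\|\le9/8$, we conclude that $w_I\ne0$ and $r_I\ge4\beta$. In particular $r_I>0$ on all of $\mathcal V$.

Put $t_I=1+2\beta-\|w_I\|\ge0$, and let $H$ run over the two halves of $I$. Since $\sum_H\Delta n_H=0$, we have

$$\begin{aligned}(1+2\beta)r_I&=\langle n_I,w_I\rangle+t_Ir_I\\&\ge\varphi_I-\beta2^{-k}+\beta\sum_Hr_H-\beta\sum_H\langle\Delta n_H,\Delta u_H\rangle+4\beta t_I.\end{aligned}$$

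Equivalently,

$$\varphi_I-r_I\le\beta2^{-k}+\beta\Big(2r_I-\sum_Hr_H\Big)+\beta\sum_H\langle\Delta n_H,\Delta u_H\rangle-4\beta t_I.\tag{18}$$

We multiply (18) by $\omega_Ia_I$ and sum over $\mathcal N$. The first terms add up to at most $\beta a_1$. The second terms add up to

$$2\beta\sum_{I\in\mathcal N}a_I\Big(\omega_Ir_I-\sum_H\omega_Hr_H\Big).$$

Since $\{a_k\}$ is nonincreasing, a number $\omega_Ir_I$ can have a positive total coefficient in this sum only if $I$ is a half of $Q$. As $0<r_I\le1$, the sum is at most $2\beta a_1$. Thus

$$E_1\le3\beta a_1+2\beta\sum_{\hat H\in\mathcal N}\omega_Ha_{\hat H}\|\Delta n_H\|_*\|\Delta u_H\|-4\beta\sum_{I\in\mathcal N}\omega_Ia_It_I.\tag{19}$$

Consider first the choice (10). We drop the last sum in (19) and use $\|\Delta u_H\|\le2$. By Hölder's inequality and (3),

$$E_1\le3\beta A+4\beta\sum_{j\ge2}a_{j-1}d_j\le AC_B.$$

By (17) and Lemma 2.3(i),

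$$E_2\le4a_1+4\sum_ja_jd_j\le8AC_B.$$

Hence $E_1+E_2\le9AC_B\le c/2$.

Consider now a Hilbert space, with the choice (9). Here we need the last sum in (19), which comes from normalizing $w_I$. For $I\in\mathcal N$ we have $\|u_I\|=1$ and $\|w_I\|=\langle u_I,w_I\rangle$. Therefore

$$t_I=\Big(1-\Big\langle u_I,\frac{x_I-z_I}{\delta_k}\Big\rangle\Big)+\beta\sum_H\big(1-\langle u_I,u_H\rangle\big)\ge\frac\beta2\sum_H\|\Delta u_H\|^2.$$

The halves of $Q$ contribute at most 4 to $S^2$, so $\sum_{I\in\mathcal N}\omega_It_I\ge\beta(S^2-4)$. By (19), (3) and the Cauchy–Schwarz inequality,

$$E_1\le a\big[3\beta+2\beta S-4\beta^2(S^2-4)\big].$$

By (17) and Lemma 2.3(ii), $E_2\le a(8+24S)$. Adding these bounds and maximizing over $S$, we obtain

$$E_1+E_2\le a\Big(9+25S-\frac{c^2}{64}S^2\Big)\le a\Big(9+\frac{10^4}{c^2}\Big)\le\frac{2^{14}a}{c^2}=\frac c2.\qquad\square$$

### 5.2 Strong convergence and complexity

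**Theorem 5.3.** *Let $B$ be uniformly convex and uniformly smooth. Assume that $f$ satisfies P1–P3 and one of P4\*, P4′, P4″, that $S(f,K)\ne\emptyset$, and that $\operatorname{dist}(x^0,S(f,K))\le R$. Then the following statements hold, whichever admissible points are chosen in Steps 2 and 5.*

*i) The sequences $\{x^j\}$ and $\{y^j\}$ converge strongly to the same solution of $\mathrm{EP}(f,K)$.*

*ii) For $0<\varepsilon<\gamma\delta_0$, a short step which is an $\varepsilon$-solution is computed within $N(\varepsilon)$ iterations, where*

$$N(\varepsilon)=4\Big(\frac{3\gamma R}{c\,\varepsilon}\Big)^{1/a}$$

*if $B$ is a Hilbert space, and otherwise*

$$N(\varepsilon)=4\exp\Big[\Big(\frac1a\ln\frac{3\gamma R}{c\,\varepsilon}\Big)^\nu\Big].$$

*iii) Assume also P4, fix $\sigma\in[0,1)$, and take $\gamma$ and $c$ as in (6). Then each iteration can be carried out with finitely many calls to any inner solver for (1), without knowing the error vectors. Suppose in addition that $f(w,z)\ge-M\|z-w\|$ for all $w,z\in K$ with $\|w-x^0\|\le\delta_0$. Then each iteration up to the one in (ii) needs at most $2+\log_2^+\frac{12M}{(1-\sigma)\varepsilon}$ calls.*

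*Proof.* i) Suppose that $Q=[0,1)$ is completed. For every $x^*\in S(f,K)$, Proposition 5.2 and Lemma 5.1 give

$$\frac{3R}2=\frac c2\,\delta_0\le\sum_L|L|\langle n_L,x^0-y_L\rangle\le\langle n_Q,x^0-x^*\rangle\le\|x^0-x^*\|.$$

This contradicts the choice of $R$, so $[0,1)$ is never completed.

If a visited interval is never completed, then its step is short, and one of its halves is visited and never completed. We obtain nested intervals $Q_k\in\mathcal D_k$, $k\ge0$, which are visited and never completed.

Once the visit to $Q_k$ has begun, only subintervals of $Q_k$ are visited. By (13), all later points $x^j$ and $y^j$ lie within $\delta_k$ of $x_{Q_k}$. Since $\delta_k\to0$, both sequences converge strongly to a common limit $\bar x$.

Each $y_{Q_k}$ is a short $\delta_k$-step. So it belongs to $K$, and

$$f(y_{Q_k},z)\ge-\gamma\delta_k\|z-y_{Q_k}\|\qquad\forall z\in K.$$

Hence $\bar x\in K$, and P3 gives $f(\bar x,z)\ge\limsup_kf(y_{Q_k},z)\ge0$ for all $z\in K$.

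ii) Let $k$ be the least index with $\gamma\delta_k\le\varepsilon$. By the proof of (i), a short step of depth $k$ occurs, and it is an $\varepsilon$-solution. Until the first such step, no interval of greater depth is visited. It therefore occurs within $2^{k+1}$ iterations.

Put $\Lambda=a^{-1}\ln(\gamma\delta_0/\varepsilon)$. Under (9) we have $\delta_i\le\delta_0e^{-ai}$, so $k\le1+\Lambda$. Under (10) we have $\delta_i\le\delta_0\exp(-ai^{1/\nu})$, so $k\le1+\Lambda^\nu$. In both cases $2^{k+1}\le N(\varepsilon)$.

iii) Apply Proposition 3.2. In the iterations concerned, the radius $\delta$ satisfies $\gamma\delta\ge\gamma\delta_k>\varepsilon/2$. Whenever the solver is called, the projection of the center onto $K$ lies within $\delta_0$ of $x^0$, by (13). □

The bound $R$ is not needed for convergence. One can start with any $R$, and restart with $2R$ whenever $[0,1)$ is completed. The proof of (i) shows that there are finitely many restarts and that the last run converges strongly to a solution.

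If one only wants a bound which is uniform over the problems, the values of $f$ can be dispensed with too, at an exponential cost.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3, let $0<\varepsilon<\gamma\delta_0$ and $N=N(\varepsilon)$. An $\varepsilon$-solution can be found with at most $N(48N/c)^{N^2}$ executions of Step 2 and no other access to $f$.*

*Proof.* Take $k$ as in the proof of Theorem 5.3(ii). Before the first short step of depth $k$, Step 5 involves at most $N$ points, and its relative tolerance is at least $\beta/N$. The simplex of their coefficients has a $(\beta/N)$-net, for the $\ell_1$ norm, with at most $(48N/c)^N$ elements. By (13), one of these elements gives an admissible $z_I$.

Branch over the net at each execution of Step 5. Stop a branch when it completes $[0,1)$ or finds a short step of depth $k$. Every branch has at most $N$ iterations and at most $N$ branchings. A short step of depth $k$ is an $\varepsilon$-solution on any branch. On some branch all the choices are admissible, and that branch finds such a step by Theorem 5.3(ii). □

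## 6 The role of pseudomonotonicity

Section 5 uses both items of Proposition 2.1, while the analysis in [8] uses only the first. We show now that no other algorithm could manage with the first item alone.

Let $B$ be an infinite dimensional Hilbert space, with $K=B$ and $x^0=0$. We consider arbitrary deterministic methods. At each stage, a method either calls the inner solver at a center $x$ with a parameter $\lambda>\theta$, or reads the restriction of $f$ to $C\times C$ for a polytope $C$ of its choice. It then proposes a point. The proof below uses a resisting oracle, in the manner of [15].

**Theorem 6.1.** *There exists $\theta>0$, depending only on $B$, with the following property. Take any $\sigma\in(0,1)$, any deterministic method and any $N$. Then there are a $\theta$-Lipschitz operator $F:B\to B$, a zero $x^*$ of $F$ with $\|x^*\|=1$, and an inner solver satisfying (1) for $f(y,z)=\langle F(y),z-y\rangle$, such that*

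*i) $\langle F(x),x-x^*\rangle\ge\frac{\sigma^2}{64}\|x-x^*\|^2$ for all $x\in B$, so that P1–P4 and (2) hold and $S(f,B)=\{x^*\}$;*

*ii) none of the first $N$ proposed points is an $\varepsilon$-solution for any $\varepsilon<\sigma^2/32$.*

*Proof.* In an infinite dimensional normed space there is a Lipschitz retraction of the unit ball onto the unit sphere [1]. Let $L_0$ be its Lipschitz constant, and put $r=\sigma/16$ and $\mu=8r^2=\sigma^2/32$. Rescale the retraction to the ball of radius $r$ and extend it by the identity. This gives an $L_0$-Lipschitz map $G:B\to B$ with

$$\|G(x)\|=\max\{r,\|x\|\},\qquad\|G(x)-x\|\le2r,\qquad\langle G(x),x\rangle\ge-r^2.$$

For a unit vector $x^*$, let $\Pi$ be the orthogonal projection onto $\{x^*\}^\perp$, and let $\chi(x)=\max\{0,1-2|\langle x^*,x\rangle|\}$. Define

$$F(x)=\Pi x+\chi(x)\,\Pi\big[G(\Pi x)-\Pi x\big]+\mu(x-x^*).\tag{20}$$

Then $F(x^*)=0$, and $F$ is Lipschitz with constant $\theta=L_0+3$. Moreover,

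$$\langle F(x),x-x^*\rangle=(1-\chi(x))\|\Pi x\|^2+\chi(x)\langle G(\Pi x),\Pi x\rangle+\mu\|x-x^*\|^2.$$

If $\chi(x)>0$, then $\|x-x^*\|\ge1/2$, and hence $r^2\le\frac\mu2\|x-x^*\|^2$. This proves (i) for every choice of $x^*$.

We now answer the method in a way that does not depend on $x^*$. To a call $(x,\lambda)$ we return the unique $y$ with $G(y)=\lambda(x-y)$, which exists by the contraction principle. To a request for values of $f$ we return the function $\langle G(y)+\mu y,z-y\rangle$.

At any stage, these answers are correct for (20) whenever $x^*$ is orthogonal to all the centers, returned points and polytopes seen so far. Indeed, for $y\perp x^*$ we have

$$F(y)=\Pi G(y)+\mu(y-x^*),\tag{21}$$

which gives the stated values of $f$. For a returned point $y$, also $G(y)=\lambda(x-y)\perp x^*$. So $e=F(y)-\lambda(x-y)=\mu(y-x^*)$ satisfies

$$\|e\|\le\mu(\|y\|+1)\le\mu(1+1/r)\|G(y)\|\le16r\|G(y)\|=\sigma\lambda\|x-y\|,$$

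and (1) holds.

After $N$ stages, choose $x^*$ orthogonal to all these points and polytopes, and to the $N$ proposed points. This is possible because they span a finite dimensional subspace. At all other pairs $(x,\lambda)$ with $\lambda>\theta$, let the solver return the exact proximal point. By (21), each proposed point $y$ satisfies $\|F(y)\|\ge|\langle F(y),x^*\rangle|=\mu$, which proves (ii). □

When the error vectors are revealed, the arguments in Section 5 of [8] apply to these problems. So the obstruction comes only from not knowing $e$.

The same proof works if the method evaluates the operator with a relative error: one answers with $G(x)$ and takes $x^*$ orthogonal to these answers too. The modulus in (i) is of order $\sigma^2$, while the Lipschitz constant is fixed. Hence, in infinite dimension, no deterministic method has a uniform complexity bound for quasi-strongly monotone equations once the relative error exceeds a sufficiently large multiple of the square root threshold in [21].

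Two questions remain open. In Hilbert spaces, (6) and (9) give an exponent of order $(1-\sigma)^{-6}$ with a very large constant, and we do not know the optimal exponent. We also do not know whether a polynomial bound holds for pseudomonotone problems when the values of $f$ are unavailable, as in Corollary 5.4.

## References

[1] Benyamini, Y., Sternfeld, Y. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proceedings of the American Mathematical Society* **88** (1983) 439-445.

[2] Bianchi, M., Pini, R. A note on equilibrium problems with properly quasimonotone bifunctions. *Journal of Global Optimization* **20** (2001) 67-76.

[3] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K. Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems* **33** (2020).

[4] Gárciga Otero, R., Iusem, A.N., Svaiter, B.F. On the need for hybrid steps in hybrid proximal point methods. *Operations Research Letters* **29** (2001) 217-220.

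[5] Gárciga Otero, R., Svaiter, B.F. A strongly convergent hybrid proximal method in Banach spaces. *Journal of Mathematical Analysis and Applications* **289** (2004) 700-711.

[6] Iusem, A.N., Gárciga Otero, R. Inexact versions of proximal point and augmented Lagrangian algorithms in Banach spaces. *Numerical Functional Analysis and Optimization* **22** (2001) 609-640.

[7] Iusem, A.N., Kassay, G., Sosa, W. On certain conditions for the existence of solutions of equilibrium problems. *Mathematical Programming* **116** (2009) 259-273.

[8] Iusem, A.N., Nasri, M. Inexact proximal point methods for equilibrium problems in Banach spaces. *Numerical Functional Analysis and Optimization* **28** (2007) 1279-1308.

[9] Iusem, A.N., Sosa, W. On the proximal point method for equilibrium problems in Hilbert spaces. *Optimization* **59** (2010) 1259-1274.

[10] Knaster, B., Kuratowski, C., Mazurkiewicz, S. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae* **14** (1929) 132-137.

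[11] Lawphongpanich, S., Hearn, D.W. Simplicial decomposition of the asymmetric traffic assignment problem. *Transportation Research B* **18** (1984) 123-133.

[12] Le, B.K., Mordukhovich, B.S., Théra, M.A. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026).

[13] Mashreghi, J., Nasri, M. Strong convergence of an inexact proximal point algorithm for equilibrium problems in Banach spaces. *Numerical Functional Analysis and Optimization* **31** (2010) 1053-1071.

[14] Monteiro, R.D.C., Svaiter, B.F. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM Journal on Optimization* **22** (2012) 914-935.

[15] Nemirovsky, A.S., Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983).

[16] Pisier, G. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* **20** (1975) 326-350.

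[17] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877-898.

[18] Solodov, M.V., Svaiter, B.F. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis* **6** (1999) 59-70.

[19] Solodov, M.V., Svaiter, B.F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis* **7** (1999) 323-345.

[20] Solodov, M.V., Svaiter, B.F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Mathematical Programming* **87** (2000) 189-202.

[21] Vasin, A., Krivchenko, V., Kovalev, D., Stonyakin, F., Tupitsa, N., Dvurechensky, P., Alkousa, M., Kornilov, N., Gasnikov, A. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025).
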